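# Euler approximations of asymptotically stable differential inclusions: a short proof by reachable sets

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider an upper semicontinuous differential inclusion on $\mathbb R^n$ with nonempty, compact, convex values and an asymptotically stable compact set. Teel used a converse Lyapunov theorem to show that its Euler approximation is semiglobally, practically asymptotically stable, with one stable set serving all small step sizes. We give a short, self-contained proof from one compactness argument and one inequality for the Euclidean distance to a reachable set. The proof also allows small errors and small, nonsummable, variable steps.

## 1 Introduction

### 1.1 Background

Many algorithms for nonsmooth minimization are Euler approximations $x_{k+1}\in x_k+\tau F(x_k)$ of a differential inclusion $\dot x\in F(x)$, with $F$ built from generalized gradients. The main theorem of Teel [16, Theorem 2] transfers stability from the inclusion to the algorithm. Suppose $F$ is upper semicontinuous with nonempty, compact, convex values, and the compact set $\mathcal A$ is asymptotically stable. Then, for all small $\tau$, the algorithm has an asymptotically stable compact set. This set is independent of $\tau$, lies in a prescribed neighborhood of $\mathcal A$, and attracts a prescribed compact part of the basin of $\mathcal A$.

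Two types of argument are known for results of this kind. The first evaluates a Lyapunov function along the iterates, as Kloeden and Lorenz [12] did for differential equations. This is the method of [16]. It is brief once a smooth Lyapunov function is available, but the construction of that function [4], [17] is long.

The second compares the iterates with solutions. For hybrid systems, which include differential inclusions, it is developed in [7] and [15]. It has four stages:

1. Approximate solutions are shown to accumulate at solutions.
2. Asymptotic stability is upgraded to a uniform, class-$\mathcal{KL}$, estimate.
3. That estimate is carried over to a perturbed system on successive time intervals.
4. A stable set is obtained as an $\omega$-limit set of the perturbed system.

Benaïm, Hofbauer and Sorin [2] give a related treatment of attractors on a compact state space. See also [10] for constant-step subgradient methods, [8] for vanishing steps, and the early note [18].

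### 1.2 Contribution

We prove Teel's theorem in full, using only the first of these stages. Compactness shows directly that slightly perturbed Euler sequences return to a small neighborhood of $\mathcal A$. The stable set is the closure of the set of points they can reach from that neighborhood. When the perturbation is halved, the spare half can be spent on moving toward this set, so the distance to it decreases. No converse Lyapunov theorem, uniform attraction estimate or $\omega$-limit set is used.

The ingredients have precedents. The compactness argument is classical [1], [6, §7], and we exclude blow-up as in Kamke's convergence theorem [9, Chapter II]. Repeated return to a neighborhood is a qualitative form of stage 3 and of the induction in [10]. Trapping regions made of perturbed orbits go back to Conley [5], and Kloeden and Kozyakin [11] used inflated systems to study discretizations.

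Closest to our last step is Liu [13, Lemma 16 and Theorem 18], building on Ratschan [14]. For a locally Lipschitz differential equation, he shows that the closure of a bounded perturbed reachable set is asymptotically stable under smaller perturbations. Inequality (4) below is a one-step version of that idea which needs no Lipschitz condition. The contribution here is the short proof obtained by applying these ideas directly to Euler sequences.

Section 2 fixes terminology. Section 3 contains the whole proof of the main theorem. Section 4 draws consequences for state-dependent step sizes and quasi-Newton iterations.

## 2 Definitions

We write $\overline{\mathcal B}$ for the closed unit ball and $|x|_{\mathcal A}$ for the distance from $x$ to $\mathcal A$. A set-valued map $F$ on $\mathbb R^n$ satisfies the **basic conditions** if its values are nonempty, compact and convex and it is upper semicontinuous: given $x$ and $\eta>0$, some $\rho>0$ satisfies $F(x+\rho\overline{\mathcal B})\subseteq F(x)+\eta\overline{\mathcal B}$. Such a map is bounded on bounded sets.

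A **solution** of $\dot x\in F(x)$ is a locally absolutely continuous function that satisfies the inclusion almost everywhere. Every solution extends to a maximal one. The **basin of attraction** of a compact set $\mathcal A$ consists of the points from which all maximal solutions are defined on $[0,\infty)$ and converge to $\mathcal A$. The set $\mathcal A$ is (locally) **asymptotically stable** if its basin is a neighborhood of $\mathcal A$ and, for each neighborhood of $\mathcal A$, all solutions starting close enough to $\mathcal A$ remain in it. The same terms are used for difference inclusions.

For $\delta>0$ put
$$F_\delta(x):=\overline{\rm co}\,F(x+\delta\overline{\mathcal B})+\delta\overline{\mathcal B}.$$
A **$\delta$-sequence** is a sequence $x_0,x_1,\dots$, together with steps $\tau_k$, such that
$$x_{k+1}\in x_k+\tau_kF_\delta(x_k),\qquad 0<\tau_k\le\delta,\qquad \sum_k\tau_k=\infty. \tag{1}$$
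A tail of a $\delta$-sequence is a $\delta$-sequence, and a $\delta$-sequence is a $\delta'$-sequence for every $\delta'\ge\delta$. Finitely many steps as in (1) can always be continued to a $\delta$-sequence by taking $\tau_k=\delta$ thereafter.

The **polygon** of a $\delta$-sequence is the function on $[0,\infty)$ that equals $x_k$ at time $t_k:=\tau_0+\dots+\tau_{k-1}$ and is affine between these times. Its $k$th edge issues from $x_k$ with a velocity in $F_\delta(x_k)$.

## 3 Euler approximations of stable inclusions

The standing hypothesis is that of [16].

**Assumption 1** *The basic conditions hold for $F$, and $\mathcal A$ is an asymptotically stable compact set of $\dot x\in F(x)$ whose basin of attraction is $\mathcal G$.*

### 3.1 Limits of polygons

We begin with the classical convergence property of Euler polygons. We prove it in full, with no boundedness assumption on the polygons.

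**Proposition 1** *Under Assumption 1, let $y_j$ be the polygon of a $(1/j)$-sequence, $j=1,2,\dots$, with all $y_j(0)$ in one compact subset of $\mathcal G$. Then a subsequence converges, uniformly on bounded intervals, to a solution defined on $[0,\infty)$.*

**Proof.** Let $M_r>0$ bound $F_1$ on $(r+1)\overline{\mathcal B}$. Until $y_j$ leaves this ball, its speed is at most $M_r$. Hence
$$|y_j|\le r\text{ on }[0,t]\quad\Longrightarrow\quad |y_j|\le r+1\text{ and }y_j\text{ is }M_r\text{-Lipschitz on }[0,t+1/M_r]. \tag{2}$$
By a diagonal argument, pass to a subsequence for which $y_j(q)$ converges in $\mathbb R^n\cup\{\infty\}$ at each rational $q\ge0$. Let $T$ be the supremum of those $t$ for which this subsequence is uniformly bounded on $[0,t]$. By (2), $T>0$ and the $y_j$ are uniformly Lipschitz on compact subintervals of $[0,T)$. They therefore converge uniformly on these subintervals to a locally Lipschitz function $\phi$, with $\phi(0)\in\mathcal G$.

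To see that $\phi$ is a solution, let it be differentiable at $t\in(0,T)$ and let $\eta>0$. By upper semicontinuity, the closed convex set $F(\phi(t))+\eta\overline{\mathcal B}$ contains $F_{1/j}(z)$ for all $z$ near $\phi(t)$ and all large $j$. For small $s>0$ and then large $j$, every edge of $y_j$ over $[t,t+s]$ issues from such a point $z$. Averaging the velocities gives
$$\frac{y_j(t+s)-y_j(t)}{s}\in F(\phi(t))+\eta\overline{\mathcal B}.$$
Letting $j\to\infty$, $s\to0$ and $\eta\to0$, in that order, yields $\dot\phi(t)\in F(\phi(t))$.

Suppose $T<\infty$. Since $\phi(0)\in\mathcal G$, the solution $\phi$ extends to $[0,\infty)$, so $|\phi|<r$ on $[0,T)$ for some $r$. Choose $t\in[0,T)$ with $t+1/M_r>T$. For large $j$ we have $|y_j|\le r$ on $[0,t]$, and (2) bounds the $y_j$ uniformly beyond $T$. This contradicts the definition of $T$. ■

### 3.2 Return to a neighborhood

**Proposition 2** *Under Assumption 1, let $\mathcal K\subseteq\mathcal G$ be compact, let $\mathcal U$ be a neighborhood of $\mathcal A$, and let $\mathcal W$ be an open set containing every solution that starts in $\mathcal K$. Then there are $\delta>0$ and a compact set $\mathcal Q\subseteq\mathcal W$ such that each $\delta$-sequence starting in $\mathcal K$ has an index $k\ge1$ with*
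$$x_k\in\mathcal U\qquad\text{and}\qquad x_0,\dots,x_k\in\mathcal Q. \tag{3}$$

**Proof.** Take compact subsets $\mathcal Q_1\subseteq\mathcal Q_2\subseteq\cdots$ of $\mathcal W$ whose interiors cover $\mathcal W$. Suppose that $(\delta,\mathcal Q)=(1/j,\mathcal Q_j)$ fails for every $j$, and let $y_j$ be the polygon of a sequence for which it fails. By Proposition 1, a subsequence converges to a solution $\phi$ starting in $\mathcal K$.

Since $\phi$ converges to $\mathcal A$ and stays in $\mathcal W$, there are $T>0$ and $i$ with
$$\phi([T,T+1])\subseteq\operatorname{int}\mathcal U,\qquad \phi([0,T+1])\subseteq\operatorname{int}\mathcal Q_i.$$
The same inclusions hold for $y_j$ when $j\ge i$ is far enough along the subsequence. Its steps are at most $1$, so $[T,T+1]$ contains a time $t_k$, necessarily with $k\ge1$. This $k$ satisfies (3) with $\mathcal Q=\mathcal Q_j$, a contradiction. ■

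### 3.3 From return to asymptotic stability

The last assertion of the next theorem is [16, Theorem 2], with $\tau^*=\delta$ and $\mathcal A_\varepsilon=\mathcal N$.

**Theorem 1** *Under Assumption 1, let $\mathcal C\subseteq\mathcal G$ be compact and let $\mathcal D$ be a neighborhood of $\mathcal A$. Then there are $\delta>0$ and a compact neighborhood $\mathcal N\subseteq\operatorname{int}\mathcal D$ of $\mathcal A$ with the following properties.*

1. *If $|x|_{\mathcal N}<\delta$, $\tau\in(0,\delta]$ and $v\in F_\delta(x)$, then*
$$|x+\tau v|_{\mathcal N}\le\max\{0,\ |x|_{\mathcal N}-\tau\delta\}. \tag{4}$$
2. *The $\delta$-sequences starting in $\mathcal C$ lie in a common compact set, and each of them enters $\mathcal N$ and remains there.*

*In particular, for every $\tau\in(0,\delta]$, the set $\mathcal N$ is locally asymptotically stable for*
$$x_{k+1}\in x_k+\tau F(x_k), \tag{5}$$
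*and its basin of attraction contains $\mathcal C$.*

**Proof.** By asymptotic stability, $\mathcal A$ has a compact neighborhood $\mathcal K\subseteq\mathcal G$ from which all solutions stay in $\operatorname{int}\mathcal D$. Apply Proposition 2 twice with $\mathcal U=\mathcal K$: to the initial set $\mathcal K$ with $\mathcal W=\operatorname{int}\mathcal D$, and to the initial set $\mathcal C$ with $\mathcal W=\mathbb R^n$. Call the resulting compact sets $\mathcal Q$ and $\mathcal Q'$, and let $2\delta$ be the smaller of the two resulting constants. Define
$$\mathcal R:=\{\text{all terms of all }2\delta\text{-sequences starting in }\mathcal K\},\qquad \mathcal N:=\overline{\mathcal R}.$$
Each of these sequences comes back to $\mathcal K$ at a positive index without leaving $\mathcal Q$, and its tail from that index is another such sequence. So it never leaves $\mathcal Q$. Thus $\mathcal K\subseteq\mathcal N\subseteq\mathcal Q\subseteq\operatorname{int}\mathcal D$, and $\mathcal N$ is compact.

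Let $x,\tau,v$ be as in item 1, and take any $z\in\mathcal R$ with $|x-z|<\delta$. Then $x+\delta\overline{\mathcal B}\subseteq z+2\delta\overline{\mathcal B}$, so $v+\delta\overline{\mathcal B}\subseteq F_{2\delta}(z)$. By the definition of $\mathcal R$,
$$z+\tau v+\tau\delta\overline{\mathcal B}\subseteq\mathcal R.$$
The distance from $x+\tau v$ to this ball is $\max\{0,|x-z|-\tau\delta\}$. Taking the infimum over $z$ gives (4).

By (4), no $\delta$-sequence leaves $\mathcal N$. One that starts in $\mathcal C$ reaches $\mathcal K\subseteq\mathcal N$ without leaving $\mathcal Q'$, so it lies in $\mathcal Q'\cup\mathcal N$. This proves item 2.

Finally, solutions of (5) are $\delta$-sequences. If $|x_0|_{\mathcal N}<\delta$, then (4) shows that $|x_k|_{\mathcal N}$ is nonincreasing and is zero for $k\ge1/\tau$. Hence $\mathcal N$ is locally asymptotically stable, and item 2 places $\mathcal C$ in its basin. ■

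**Remark 3.1** In [16], $\mathcal A$ and $\mathcal A_\varepsilon$ are called strict subsets of $\mathcal D$. As the proof there shows, this means that they lie in the interior of $\mathcal D$. Proper inclusion would not suffice: for $F=-\partial|\cdot|$ on $\mathbb R$, $\mathcal A=\{0\}$ and $\mathcal D=\{0,1\}$, neither point of $\mathcal D$ is invariant under (5). ■

## 4 Step sizes and minimization algorithms

### 4.1 State-dependent steps

Applying Proposition 2 to nested neighborhoods recovers [16, Theorem 3]. Here, and only here, we use the known fact that $\mathcal G$ is open under Assumption 1 [17, Proposition 3].

**Theorem 2** *Under Assumption 1, there is a continuous $\tau:\mathcal G\to\mathbb R_{\ge0}$, positive off $\mathcal A$, such that $\mathcal A$ is asymptotically stable with basin $\mathcal G$ for $x_{k+1}\in x_k+\tau(x_k)F(x_k)$.*

**Proof.** Choose compact neighborhoods $\mathcal K_m\subseteq\mathcal G$ of $\mathcal A$, $m\in\mathbb Z$, that increase with $m$, have interiors covering $\mathcal G$, and shrink to $\mathcal A$ as $m\to-\infty$. Let $e_m\le\infty$ be the supremum of $|\cdot|_{\mathcal A}$ along solutions starting in $\mathcal K_m$, and put
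$$\mathcal W_m:=\{x\in\mathcal G:|x|_{\mathcal A}<e_m+2^m\}.$$
These open sets increase with $m$ and, by stability, shrink to $\mathcal A$ as $m\to-\infty$. Solutions do not leave $\mathcal G$, so Proposition 2 applies to $(\mathcal K,\mathcal U,\mathcal W)=(\mathcal K_m,\mathcal K_{m-1},\mathcal W_m)$. It yields $\delta_m$ and $\mathcal Q_m$, with $\mathcal K_m\subseteq\mathcal Q_m$.

The compact sets $\mathcal P_m:=\mathcal Q_m\setminus\operatorname{int}\mathcal K_{m-1}$ lie in $\mathcal G\setminus\mathcal A$, and each compact subset of $\mathcal G\setminus\mathcal A$ meets only finitely many of them. A partition of unity gives a continuous $\tau>0$ on $\mathcal G\setminus\mathcal A$ with $\tau(x)\le|x|_{\mathcal A}$ and with $\tau\le\delta_m$ on each $\mathcal P_m$. Extend it by zero on $\mathcal A$.

Consider iterates starting in $\mathcal K_m$. If $x_0,\dots,x_k\in\mathcal Q_m\setminus\mathcal K_{m-1}$, then $x_0,\dots,x_{k+1}$ begins a $\delta_m$-sequence, so $x_{k+1}\in\mathcal Q_m$ by (3). This cannot continue forever. Indeed, $\tau$ has a positive minimum on $\mathcal P_m$, so the iterates would form a $\delta_m$-sequence avoiding $\mathcal K_{m-1}$. Thus they reach $\mathcal K_{m-1}$ without leaving $\mathcal W_m$.

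Repeat the argument with $m-1,m-2,\dots$, noting that iterates which reach $\mathcal A$ stay there. It follows that iterates starting in $\mathcal K_m$ remain in $\mathcal W_m$ and converge to $\mathcal A$. ■

### 4.2 Quasi-Newton iterations

Let $f:\mathbb R^n\to\mathbb R$ be locally Lipschitz. Its Clarke generalized gradient $\partial f$ satisfies the basic conditions [3]. Let $\mathcal M$ be an upper semicontinuous map from $\mathbb R^n$ to nonempty compact sets of $n\times n$ matrices, and put
$$F(x):=-\overline{\rm co}\{\mathcal M(x)\partial f(x)\},\qquad \partial f_\varepsilon(x):=\overline{\rm co}\,\partial f(x+\varepsilon\overline{\mathcal B})+\varepsilon\overline{\mathcal B}.$$
For regular $f$, conditions under which this $F$ satisfies Assumption 1 are the subject of [16, Section 3.1]. We take that assumption as given. Since Theorem 1 allows errors, it covers the core algorithm of [16] without a separate robustness theorem.

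**Corollary 1** *Suppose this $F$ satisfies Assumption 1. Let $\mathcal C\subseteq\mathcal G$ be compact and let $\mathcal D$ be a neighborhood of $\mathcal A$. Then there is $\varepsilon>0$ such that every sequence with $x_0\in\mathcal C$ and*
$$x_{k+1}\in x_k-\tau_k\mathcal M(x_k)\partial f_\varepsilon(x_k),\qquad 0<\tau_k\le\varepsilon,\qquad\sum_k\tau_k=\infty,$$
*eventually remains in $\mathcal D$.*

**Proof.** Take $\delta$ from Theorem 1, and let $\mathcal H$ be the compact set in its item 2. For each $p\in\mathcal H$, upper semicontinuity of $\mathcal M$ and $\partial f$ gives $r_p\in(0,\delta]$ such that
$$-\mathcal M(x)\partial f_{r_p}(x)\subseteq F(p)+\delta\overline{\mathcal B}\subseteq F_\delta(x)\qquad\text{whenever }|x-p|<r_p.$$
Cover $\mathcal H$ by finitely many of these balls and let $\varepsilon$ be the least of their radii. By induction, the iterates stay in $\mathcal H$ and satisfy (1). Item 2 of Theorem 1 now applies. ■

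## 5 Conclusion

Under the basic conditions, an asymptotically stable compact set persists under Euler approximation, semiglobally and practically, for two elementary reasons. Perturbed iterates return to its neighborhoods, and the distance to the set they can reach decreases locally under smaller perturbations. The argument gives no formula for the admissible step size. It also does not produce the smooth descent function on all of $\mathcal G$ that [16] goes on to use for stopping rules and line searches.

## References

[1] J.-P. Aubin and A. Cellina. *Differential Inclusions*. Springer, 1984.

[2] M. Benaïm, J. Hofbauer and S. Sorin. Perturbations of set-valued dynamical systems, with applications to game theory. *Dyn. Games Appl.*, 2 (2012), 195–205.

[3] F.H. Clarke. *Optimization and Nonsmooth Analysis*. SIAM, 1990.

[4] F.H. Clarke, Y.S. Ledyaev and R.J. Stern. Asymptotic stability and smooth Lyapunov functions. *J. Differential Equations*, 149 (1998), 69–114.

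[5] C. Conley. *Isolated Invariant Sets and the Morse Index*. AMS, 1978.

[6] A.F. Filippov. *Differential Equations with Discontinuous Righthand Sides*. Kluwer, 1988.

[7] R. Goebel, R.G. Sanfelice and A.R. Teel. *Hybrid Dynamical Systems: Modeling, Stability, and Robustness*. Princeton University Press, 2012.

[8] R.K. Goebel and A.R. Teel. Chain transitivity in generalized hybrid dynamics with application to simulation and stochastic approximation of hybrid systems. arXiv:2604.08807, 2026.

[9] P. Hartman. *Ordinary Differential Equations*. Wiley, 1964.

[10] C. Josz and L. Lai. Lyapunov stability of the subgradient method with constant step size. arXiv:2211.14850, 2022.

[11] P.E. Kloeden and V.S. Kozyakin. The inflation of attractors and their discretization: the autonomous case. *Nonlinear Anal.*, 40 (2000), 333–343.

[12] P.E. Kloeden and J. Lorenz. Stable attracting sets in dynamical systems and in their one-step discretizations. *SIAM J. Numer. Anal.*, 23 (1986), 986–995.

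[13] J. Liu. Converse barrier functions via Lyapunov functions. arXiv:2007.11086, 2020.

[14] S. Ratschan. Converse theorems for safety and barrier certificates. *IEEE Trans. Automat. Control*, 63 (2018), 2628–2632.

[15] R.G. Sanfelice and A.R. Teel. Dynamical properties of hybrid systems simulators. *Automatica*, 46 (2010), 239–248.

[16] A.R. Teel. Lyapunov methods in nonsmooth optimization, Part I: Quasi-Newton algorithms for Lipschitz, regular functions. *Proc. 39th IEEE Conf. on Decision and Control*, Sydney, 2000.

[17] A.R. Teel and L. Praly. A smooth Lyapunov function from a class-$\mathcal{KL}$ estimate involving two positive semidefinite functions. *ESAIM Control Optim. Calc. Var.*, 5 (2000), 313–368.

[18] S.K. Zavriev and A.G. Perevozchikov. Attraction of trajectories of finite-difference inclusions and stability of numerical methods of stochastic nonsmooth optimization. *Sov. Phys. Dokl.*, 35 (1990), 709–711.
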